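# INTERACTION SPLINE MODELS AND THE EFFICIENCY OF CROSSED DESIGNS

Claude

*Autonomous unpublished manuscript*

We ask what fraction of a sample of size $N$ is wasted when an interaction spline model of smoothness $m$ in $d$ covariates is observed on a union of $N^{o(1)}$ tensor product designs. The errors are Gaussian, the criterion is the minimax integrated squared error over a ball, and $N\to\infty$ with $d$ fixed. The limiting efficiency relative to the best unrestricted design is bounded by an explicit harmonic mean, with equality under regularity conditions. The sparse grid has limiting efficiency exactly $(2m/(2m+1))^{d-1}$, whichever effects are in the model. For the two-factor model containing all pairs, the supremum of the efficiency over such unions is $\min\{1,\,2m(2m+1)/(d(d-1))\}$. For the saturated model the supremum is 1 if and only if $d\le 2m+1$, and it decays exponentially in $d$ at a rate which we determine.

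*Key words and phrases.* Tensor product design, sparse grid, Pinsker constant, optimal design, balanced incomplete block design.

## 1. Introduction.

Suppose that we observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where the experimenter chooses the points $\mathbf x_i\in[0,1]^d$ in advance and the errors are independent $N(0,\sigma^2)$. An interaction spline model writes $f$ as a sum of main effects and interactions, each lying in a tensor product of Sobolev spaces of order $m$.

Chen (1991) studied these models on a tensor product design, the continuous counterpart of a full factorial experiment. He assumed $2m>d$, measured the error at the design points, and suggested that this error should be comparable to the integrated error. His stated rate omits a logarithmic factor, because the last integral of his proof diverges in two or more variables. For random designs, Lin (2000) showed that the optimal rate with interactions of up to $r$ factors is $\{N^{-1}(\log N)^{r-1}\}^{2m/(2m+1)}$. Sharp constants of the type of Pinsker (1980) are available for tensor product spaces in white noise; see Ingster and Stepanova (2009).

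These results leave open the cost of the design itself. Crossing a few levels of each factor is convenient, and it gives kernel matrices a Kronecker form. A single crossed array has too few levels when $d$ is large, and the usual remedy is to combine arrays of different shapes. Examples are the sparse grids of Smolyak (1963) and the composite grids of Plumlee, Erickson, Ankenman and Lawrence (2021). How many observations does such a design waste, and how should the shapes be chosen?

Without noise, sparse grids lose a power of $\log N$ against the best point sets [compare Temlyakov (2015) with Dolbeault, Krieg and Ullrich (2023)]. Plumlee (2014) compared them numerically with lattices and space-filling designs. With noise, Dai and Chien (2017) studied rates on a single lattice, and Ding and Zhang (2020) studied rates for kriging on sparse grids. We know of no earlier determination of the efficiency of a sparse grid, or of the best efficiency among unions of arrays.

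In this article we obtain both, the second for the two-factor and saturated models. The risk comes almost entirely from frequency vectors whose nonzero entries have a product of about $N^{1/(2m+1)}$. An array with too few levels on one axis supplies information of negligible rank about such frequencies, however many observations it contains. Each frequency is therefore served by only a part of the sample, and the efficiency is governed by the harmonic mean of these parts.

Section 2 defines the models and designs. Section 3 states the results and gives the short proofs, and Section 4 supplies the remaining ones.

## 2. Interaction spline models and crossed designs.

Fix integers $m\ge1$ and $d\ge2$, and put

$$q=2m+1,\qquad T_0=N^{1/q}.$$

For a vector $b$, $|b|$ is the sum of its entries. Inequalities between vectors, and the addition of a scalar to a vector, are understood entrywise. Constants $C$ and $c$ do not depend on $N$.

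Let $W$ be the Sobolev space of order $m$ on $[0,1]$, with the norm used by Chen (1991),

$$\|g\|^2=\sum_{\nu=0}^{m-1}\Big(\int_0^1g^{(\nu)}\Big)^2+\int_0^1\big(g^{(m)}\big)^2 .$$

The Hilbert tensor product $\otimes^dW$ is the orthogonal sum of spaces $H_S$, $S\subset\{1,\dots,d\}$. The members of $H_S$ depend only on the variables in $S$ and integrate to zero in each of them. A *model* is a sum $H=\bigoplus_{S\in\mathcal S}H_S$. Its order $r\ge1$ is the largest size of a set in $\mathcal S$, and $M$ is the number of sets of that size. The *two-factor model* contains all sets of size at most 2, and the *saturated model* contains all sets.

Fix $A>0$ and let $\mathcal B=\{f\in H:\|f\|\le A\}$. For a design $D$ with $N$ observations, let

$$R(D)=\inf_{\hat f}\sup_{f\in\mathcal B}E\|\hat f-f\|_2^2,$$

where $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure. Put

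$$c_0=\frac{M}{\pi^r(r-1)!},\qquad V_N=\frac{\sigma^2c_0(\log T_0)^{r-1}}N,\qquad \rho_N=(qA^2)^{1/q}\Big(\frac{mV_N}{m+1}\Big)^{2m/q}.$$

Proposition 1 below shows that $\rho_N$ is asymptotically the risk of the best design. We therefore define

$$\operatorname{eff}(D)=\{\rho_N/R(D)\}^{q/(2m)}.$$

A limiting efficiency $a>0$ means that the best design reaches the same risk with about $aN$ observations.

A sequence of designs with $N\to\infty$ is *crossed* if the observations can be divided into $K_N=N^{o(1)}$ groups, called *arrays*, such that the points of each array lie in a product set

$$X_1\times\cdots\times X_d,\qquad n_i=\#X_i,\qquad n_1\cdots n_d\le N.$$

This covers every design whose set of distinct points is a union of $N^{o(1)}$ product sets, with arbitrary levels and replication. Some bound on $K_N$ is necessary, since a single point is a product set.

The *shape* of an array is the vector $b$ defined by $n_i=T_0^{b_i}$. It belongs to the compact set $\Sigma=\{b\ge0:|b|\le q\}$. Let $Q_N$ be the distribution of the shape of the array containing a randomly chosen observation. If $Q_N\to Q$ weakly, as always happens along a subsequence, we call $Q$ the *shape distribution*.

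A set of $n$ points is *regular* if it has one point in each interval $((j-1)/n,j/n]$. An array is regular if it is a full product of regular sets, with each point observed once. Chen's design is a single regular array.

The *sparse grid* of level $L$ is

$$D_L=\bigcup_{|\mathbf l|\le L}\ \prod_{i=1}^d\{j2^{-l_i}:1\le j\le2^{l_i}\},\qquad \mathbf l\in\{0,1,\dots\}^d,$$

with each point observed once. Let $Z_0=\{1\}$, and for $l\ge1$ let $Z_l$ consist of the odd multiples of $2^{-l}$ in $(0,1)$. Then $D_L$ is the disjoint union of the regular arrays $G_{\mathbf l}=Z_{l_1}\times\cdots\times Z_{l_d}$, $|\mathbf l|\le L$.

Finally, each $S\in\mathcal S$ of size $r$ determines a simplex $\{u\ge0:|u|=1,\ u_i=0\text{ for }i\notin S\}$. Let $\Lambda$ be the average of the uniform distributions on these $M$ simplices. For a distribution $Q$ on $\Sigma$, define

$$I_Q(u)=Q\{b:b\ge u\},\qquad e(Q)=\Big(\int\frac{\Lambda(du)}{I_Q(u)}\Big)^{-1},\tag{2}$$

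with $e(Q)=0$ if the integral is infinite.

## 3. Efficiency.

We first justify the benchmark $\rho_N$, which is Pinsker's constant for the present ellipsoid, and settle the case of one cubic array.

**Proposition 1.**

(i) *Every sequence of designs has $\limsup\operatorname{eff}(D)\le1$.*

(ii) *Designs with star discrepancy at most $N^{-1+o(1)}$, such as Halton's, have $\operatorname{eff}(D)\to1$.*

(iii) *The design $\{1/n,\dots,n/n\}^d$ has $\operatorname{eff}(D)\to1$ if $r\ge2$ and $d\le2m+1$. If $d>2m+1$, it has $R(D)\ge cN^{-2m/d}$ in every model, so that $\operatorname{eff}(D)\to0$.*

The next theorem is the basis of the article. It is proved, together with Proposition 1, in Section 4.

**Theorem 1.** *Consider any model and any crossed sequence of designs with shape distribution $Q$.*

(i) *We have $\limsup\operatorname{eff}(D)\le e(Q)$.*

(ii) *Suppose that all arrays are regular, and that they include the arrays of a sparse grid with at least $\eta N$ points, for some fixed $\eta>0$. Suppose also that $Q\{b_i\in\{0,1\}\}=0$ for each $i$. Then $\operatorname{eff}(D)\to e(Q)$, and linear estimators attain this limit.*

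**Theorem 2.** *In every model, as $L\to\infty$,*

$$\operatorname{eff}(D_L)\to\Big(\frac{2m}{2m+1}\Big)^{d-1}.$$

**Proof.** Here $N\asymp2^LL^{d-1}$. The arrays with $|\mathbf l|<L-s$ contain a fraction $O(2^{-s})$ of the points, and those with some $l_i=0$ contain a fraction $O(1/L)$. For fixed $s$, the other arrays with $|\mathbf l|=L-s$ have equal sizes, and their vectors $\mathbf l/L$ become uniformly distributed on the simplex. Since $\log_2N\sim L$, the shape distribution is the uniform distribution $U$ on $\{b\ge0:|b|=q\}$. The part of this simplex where $b\ge u$ is a similar simplex, so

$$I_U(u)=(1-|u|/q)^{d-1},\qquad u\ge0,\ |u|\le q.\tag{3}$$

Now apply Theorem 1(ii), noting that $|u|=1$ on the support of $\Lambda$. □

Let $e^*$ be the supremum of $\limsup\operatorname{eff}(D)$ over all crossed sequences. Define

$$\Psi(x)=\log(1-qx)+(1+x)\log(1+x)-x\log x-2\log(1-x),\qquad \kappa_m=\max_{0<x<1/q}\Psi(x).$$

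The maximum exists and is positive, since $\Psi(0+)=0$, $\Psi'(0+)=\infty$ and $\Psi(x)\to-\infty$ as $x\to1/q$.

**Theorem 3.** *If $r\ge2$, then $e^*=\sup_Qe(Q)$, the supremum being over all distributions on $\Sigma$. Moreover:*

(i) *In the two-factor model,*
$$e^*=\min\Big\{1,\ \frac{2m(2m+1)}{d(d-1)}\Big\}.$$

(ii) *In the saturated model, $e^*=1$ if and only if $d\le2m+1$. For fixed $m$, as $d\to\infty$,*
$$\log e^*=-\kappa_md+O(\sqrt d).\tag{4}$$

**Proof.** Compactness and Theorem 1(i) give $e^*\le\sup_Q e(Q)$.

For the converse, take any $Q$. Increasing $b$ can only increase $I_Q$, so we may assume that $Q$ is carried by $\{|b|=q\}$. Approximate it weakly by finitely supported distributions $Q^{(s)}$ on that set, whose atoms have no entry equal to 0 or 1. Since $r\ge2$, for $\Lambda$-almost every $u$ no positive entry $u_i$ is an atom of the $i$th marginal of $Q$. The zero entries of $u$ impose no condition on $b$. Hence $I_{Q^{(s)}}\to I_Q$ almost everywhere. By (3) and bounded convergence, for $0<\eta<1$,

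$$e\big((1-\eta)Q^{(s)}+\eta U\big)\to e\big((1-\eta)Q+\eta U\big)\ge(1-\eta)e(Q).$$

To realize the distribution on the left, start from $D_L$ and put $N'=\#D_L/\eta$. For each atom $b$ of $Q^{(s)}$, of mass $p$, add a regular array with $n_i=\lfloor\{(1-\eta)pN'\}^{b_i/q}\rfloor$. Then $N\sim N'$ and Theorem 1(ii) applies. Letting $s\to\infty$ and then $\eta\to0$ proves the first assertion.

If $d\le q$, the point mass at $(1,\dots,1)$ has $e(Q)=1$. Assume from now on that $d>q$. The harmonic mean is at most the arithmetic mean, so

$$e(Q)\le\int I_Q\,d\Lambda\le\sup_{b\in\Sigma}\Lambda\{u:u\le b\},\tag{5}$$

and the supremum may be restricted to $b\in[0,1]^d$. For such $b$, in the two-factor model,

$$\Lambda\{u\le b\}=\binom d2^{-1}\sum_{i<j}(b_i+b_j-1)_+ .$$

This function is convex. The vertices of $\Sigma\cap[0,1]^d$ are the 0–1 vectors with at most $q$ ones, so its maximum is $\binom q2/\binom d2$. If $Q$ is uniform on the indicator vectors of the $q$-element subsets, then $I_Q$ equals this number $\Lambda$-almost everywhere. This proves (i).

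In the saturated model, every $b\in\Sigma$ has an entry at most $q/d$. Thus (5) gives $e^*\le1-(1-q/d)^{d-1}<1$. Relation (4) is established at the end of Section 4. □

The proof of (i) shows that any balanced incomplete block design on the $d$ factors, with blocks of size $2m+1$, maximizes $e(Q)$. Each block corresponds to a full factorial in its factors, with about $N^{1/(2m+1)}$ levels for each. The best efficiency for two-factor interactions is thus of order $d^{-2}$, while that of the sparse grid is exponentially small. For $m=2$ and $d=20$ the values are 0.053 and 0.014.

In the saturated model every crossed design has exponentially small efficiency, but the best base is considerably larger than that of the sparse grid:

| $m$ | 1 | 2 | 3 |
|---|---|---|---|
| Sparse grid, $2m/(2m+1)$ | 0.667 | 0.800 | 0.857 |
| Best crossed designs, $\exp(-\kappa_m)$ | 0.826 | 0.966 | 0.994 |

The best base is reached by mixing the shape distributions of sparse grids with a prescribed minimum number of levels on every axis. Such truncated grids are already used in numerical analysis [Benk and Pflüger (2012)].

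The empirical distribution of $D_L$ converges to the uniform distribution, so the loss in Theorem 2 cannot be read from a limiting design density. Proposition 1(iii) shows that, for integrated error with interactions present, the exact counterpart of Chen's condition $2m>d$ is $2m+1\ge d$. The same restriction is needed in the lattice rate of Dai and Chien (2017) when no derivatives are observed.

The results are limits in which $\log N$ is large compared with $d$, and we make no claim about moderate samples. They compare designs through their minimax risks. The estimators used below depend on $m$, $A$ and $\sigma$, and we do not assert that penalized least squares attains the same constants.

## 4. Technical details.

We begin with four lemmas.

**Lemma 1.** *There is an orthonormal basis $\varphi_0=1,\varphi_1,\dots$ of $L^2[0,1]$ which is an orthogonal basis of $W$, with $\|\varphi_k\|=w_k^m$, $w_0=1$, $w_k>0$ and $w_k=\pi k+O(1)$. For $g\in W$,*

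$$\|g'\|_2^2\le C\sum_kw_k^2\langle g,\varphi_k\rangle^2.\tag{6}$$

**Proof.** Apply the spectral theorem to the compact embedding in $L^2$ of the mean-zero subspace of $W$. The functions $\sqrt2\cos2\pi\nu x$ and $\sqrt2\sin2\pi\nu x$, $\nu\ge1$, are orthogonal in $W$ with norms $(2\pi\nu)^m$. Their closed span has codimension $m$ in that subspace, so the min–max principle gives $w_k=\pi k+O(1)$.

The sum in (6) is the squared norm of the interpolation space a fraction $1/m$ of the way from $L^2$ to $W$. That space is the Sobolev space of order 1, with an equivalent norm [Lions and Magenes (1972), Chapter 1]. □

For a multi-index $\mathbf k$, write

$$\varphi_{\mathbf k}=\bigotimes_i\varphi_{k_i},\qquad w_{\mathbf k}=\prod_iw_{k_i},\qquad\theta_{\mathbf k}=\langle f,\varphi_{\mathbf k}\rangle,\qquad u_i(\mathbf k)=\frac{\log\max(k_i,1)}{\log T_0}.$$

Then $\|f\|^2=\sum w_{\mathbf k}^{2m}\theta_{\mathbf k}^2$. Let $\mathcal K(T)$ be the set of $\mathbf k$ with support in $\mathcal S$ and $w_{\mathbf k}\le T$.

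**Lemma 2.** *Let $T=T_0^{1+o(1)}$, let $h$ be Riemann integrable on $[0,1]$, and let $g$ be bounded and continuous. Then*

$$\sum_{\mathbf k\in\mathcal K(T)}h(w_{\mathbf k}/T)\,g(u(\mathbf k))=c_0T(\log T_0)^{r-1}\Big(\int_0^1h\int g\,d\Lambda+o(1)\Big).$$

*The same holds for any other positive weights with $w_0=1$ and $w_k=\pi k+O(1)$.*

**Proof.** It suffices to take $h=1$, since we can then replace $T$ by fixed multiples of $T$ and approximate $h$ by step functions. We show by induction that a support of size $s$ has $(1+o(1))\pi^{-s}T(\log T)^{s-1}/(s-1)!$ indices, and that their vectors $u(\mathbf k)$ become uniform on the corresponding simplex. The case $s=1$ is clear.

For $s\ge2$, fix the first $s-1$ nonzero entries, and let $p$ be the product of their weights. The last entry has $T/(\pi p)+O(1)$ possible values, and none unless $p\le CT$. By induction the $O(1)$ terms total $O(T(\log T)^{s-2})$.

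Now $\sum_{k\le x}w_k^{-1}=\pi^{-1}\log x+O(1)$. Hence the masses $p^{-1}(\log T_0)^{1-s}$, for $p\le CT$, placed at the corresponding $s-1$ entries of $u(\mathbf k)$, converge to $\pi^{1-s}$ times Lebesgue measure on $\{u\in\mathbb R^{s-1}:u\ge0,\ |u|\le1\}$. This gives the count and the limiting law of those entries. The same count at $T/\log T$ shows that $|u(\mathbf k)|\to1$ outside a negligible fraction of the indices, which determines the last entry.

Supports of size less than $r$ contribute only to the remainder. □

For a finite list of points $X$, let $\|y\|_X^2$ be the average of $y^2$ over $X$.

**Lemma 3.** *Let $\delta>0$. For each regular set $X$ of $n$ points there is a linear map $J_X:\mathbb R^X\to L^2[0,1]$ such that*

$$\|J_Xy\|_2^2\le(1+\delta)\|y\|_X^2,\qquad\|J_Xg-g\|_2\le Cn^{-m}\|g\|\quad(g\in W),$$

*where $C$ depends only on $m$ and $\delta$.*

**Proof.** Comparing $g^2$ with its average on each of the $n$ intervals gives

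$$\big|\|g\|_X^2-\|g\|_2^2\big|\le2n^{-1}\|g\|_2\|g'\|_2.\tag{7}$$

Let $p=\lfloor cn\rfloor$. On the span of $\varphi_0,\dots,\varphi_p$ we have $\|g'\|_2\le Cp\|g\|_2$. Thus $\|g\|_2^2\le(1+\delta)\|g\|_X^2$ there, if $c$ is small enough. Let $J_X$ be the least squares fit from this span. The first inequality follows.

Let $h$ be the residual of $g$ after $L^2$ projection on the span. By Lemma 1, $\|h\|_2\le Cn^{-m}\|g\|$ and $\|h'\|_2\le Cn^{1-m}\|g\|$. Hence $\|h\|_X\le Cn^{-m}\|g\|$ by (7). Since $J_Xg-g=J_Xh-h$, the second inequality follows. □

For a regular array $G$, put $J_G=\bigotimes_iJ_{X_i}$. Operator norms multiply under Hilbert tensor products. Applying $J_G$ to the observations in $G$, we therefore have

$$\operatorname{var}\langle J_Gy,\varphi_{\mathbf k}\rangle\le(1+\delta)^d\sigma^2/\#G.\tag{8}$$

For fixed $a>0$, define $T=T(a)$ by

$$T^q=\frac{q(m+1)A^2a}{mV_N},\qquad\text{so that}\qquad\frac m{m+1}\,\frac{V_NT}a=a^{-2m/q}\rho_N.\tag{9}$$

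Both $T$ and $N\rho_N$ are $T_0^{1+o(1)}$. The next lemma is Pinsker's upper bound in the form we need.

**Lemma 4.** *Let $T=T(a)$ and $h_{\mathbf k}=1-(w_{\mathbf k}/T)^m$. Suppose that estimators $\tilde\theta_{\mathbf k}$, $\mathbf k\in\mathcal K(T)$, satisfy, uniformly on $\mathcal B$,*

$$\sum(E\tilde\theta_{\mathbf k}-\theta_{\mathbf k})^2=o(T^{-2m}),\tag{10}$$

$$\sum h_{\mathbf k}^2\operatorname{var}\tilde\theta_{\mathbf k}\le(1+o(1))\frac{V_NT}a\int_0^1(1-s^m)^2ds.\tag{11}$$

*Then $\liminf\operatorname{eff}(D)\ge a$.*

**Proof.** The bias of $\hat f=\sum h_{\mathbf k}\tilde\theta_{\mathbf k}\varphi_{\mathbf k}$ has norm at most $(A+o(1))T^{-m}$. By (9), $A^2T^{-2m}=(V_NT/a)\,m/\{q(m+1)\}$. The integral in (11) equals $2m^2/\{q(m+1)\}$. Adding squared bias and variance gives a risk of at most $(1+o(1))a^{-2m/q}\rho_N$. □

We also need continuous approximations to $I_Q$. With $\chi(s)=\min(s_+,1)$, put

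$$I^-_\epsilon(u)=\int\prod_i\chi\Big(\frac{b_i-u_i}\epsilon-2\Big)Q(db),\qquad I^+_\epsilon(u)=\int\prod_i\chi\Big(\frac{b_i-u_i}\epsilon+3\Big)Q(db).$$

For fixed $\epsilon>0$ the integrands are uniformly bounded and Lipschitz. Hence $I^\pm_\epsilon$ are Lipschitz and, uniformly in $u$,

$$Q_N\{b\ge u+2\epsilon\}\ge I^-_\epsilon(u)-o(1),\qquad Q_N\{b\ge u-2\epsilon\}\le I^+_\epsilon(u)+o(1).\tag{12}$$

As $\epsilon\to0$, $I^+_\epsilon(u)\to I_Q(u)$ and $I^-_\epsilon(u)\to Q\{b_i>u_i\text{ for all }i\}$.

**Proof of Theorem 1(i) and Proposition 1(i).** We use a Gaussian prior, as in Pinsker (1980). The additional step is the rank bound (14).

Let $\psi_0=1$, $\psi_{2\nu-1}=\sqrt2\cos2\pi\nu x$ and $\psi_{2\nu}=\sqrt2\sin2\pi\nu x$, with weights $\omega_0=1$ and $\omega_{2\nu-1}=\omega_{2\nu}=2\pi\nu$. Form the products $\psi_{\mathbf k}$ and $\omega_{\mathbf k}$ as before. The $\psi_{\mathbf k}$ are orthonormal in $L^2$ and orthogonal in $\otimes^dW$, with norms $\omega_{\mathbf k}^m$. For $\mathbf j\in\{0,1,\dots\}^d$, let cell $\mathbf j$ consist of the $2^{|\mathbf j|}$ indices with

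$$\lfloor2^{j_i-1}\rfloor\le\lceil k_i/2\rceil<2^{j_i},\qquad i=1,\dots,d.$$

Put $u^{\mathbf j}=\mathbf j\log2/\log T_0$. In cell $\mathbf j$ we have $u(\mathbf k)=u^{\mathbf j}+o(1)$, uniformly.

Fix $\epsilon,\delta\in(0,1)$, and put

$$\bar I=I^+_\epsilon+\epsilon,\qquad\frac1a=\int\frac{d\Lambda}{\bar I},\qquad T=(1-\delta)^{1/q}T(a).$$

Call $\mathbf k$ *active* if its support is in $\mathcal S$ and $\delta T\le\omega_{\mathbf k}<T$. Let $f$ be a combination of the active $\psi_{\mathbf k}$ with independent $N(0,\gamma_{\mathbf k})$ coefficients, where for $\mathbf k$ in cell $\mathbf j$,

$$v_{\mathbf k}=\frac{\sigma^2}{N\bar I(u^{\mathbf j})},\qquad\gamma_{\mathbf k}=v_{\mathbf k}\{(T/\omega_{\mathbf k})^m-1\}\le\frac CN.$$

Let $\Gamma=\operatorname{diag}(\gamma_{\mathbf k})$, and let $F$ be the information matrix, with entries $\sigma^{-2}\sum_i\psi_{\mathbf k}(\mathbf x_i)\psi_{\mathbf k'}(\mathbf x_i)$. For a positive definite matrix, a diagonal block of the inverse dominates the inverse of the corresponding block. The Bayes risk therefore satisfies

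$$\operatorname{tr}(\Gamma^{-1}+F)^{-1}\ge\sum_{\mathbf j}\operatorname{tr}(\Gamma_{\mathbf j}^{-1}+F_{\mathbf j})^{-1},\tag{13}$$

where the subscript denotes restriction to the active indices in cell $\mathbf j$. There are $N^{o(1)}$ terms, each with $2^{|\mathbf j|}\le CT$.

Write $F_{\mathbf j}=F'_{\mathbf j}+F''_{\mathbf j}$, where $F'_{\mathbf j}$ comes from the arrays with $b\ge u^{\mathbf j}-\epsilon$. Every other array has $n_i<2^{j_i}T_0^{-\epsilon}$ for some $i$. The values of the functions of the cell on its product set form a Kronecker product, of rank at most $\prod_i\min(n_i,2^{j_i})$. Consequently

$$\operatorname{rank}F''_{\mathbf j}\le K_N2^{|\mathbf j|}T_0^{-\epsilon}.\tag{14}$$

The difference $(\Gamma_{\mathbf j}^{-1}+F'_{\mathbf j})^{-1}-(\Gamma_{\mathbf j}^{-1}+F_{\mathbf j})^{-1}$ has at most this rank and lies between $0$ and $\Gamma_{\mathbf j}$. Replacing every $F_{\mathbf j}$ by $F'_{\mathbf j}$ thus changes the sum in (13) by at most $T_0^{1-\epsilon+o(1)}/N=o(\rho_N)$.

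By (12), for large $N$ at most $N\bar I(u^{\mathbf j})$ observations enter $F'_{\mathbf j}$. Group together the indices that differ only by exchanging sines and cosines. Within a group, $\gamma_{\mathbf k}$ is constant and the average of $\psi_{\mathbf k}(\mathbf x)^2$ is 1 for every $\mathbf x$. So the diagonal entries of $F'_{\mathbf j}$ average at most $1/v_{\mathbf k}$ over the group. Use $(B^{-1})_{kk}\ge1/B_{kk}$ for positive definite $B$, then Jensen's inequality, and then Lemma 2. Up to $o(\rho_N)$, the Bayes risk is at least

$$\sum\frac1{\gamma_{\mathbf k}^{-1}+v_{\mathbf k}^{-1}}=\sum v_{\mathbf k}\{1-(\omega_{\mathbf k}/T)^m\}=\frac{V_NT}a\Big(\int_\delta^1(1-s^m)\,ds+o(1)\Big).\tag{15}$$

It remains to pass from the prior to $\mathcal B$. Lemma 2 and (9) give

$$E\|f\|^2=\sum\omega_{\mathbf k}^{2m}\gamma_{\mathbf k}=\frac{V_NT^q}a\Big(\int_\delta^1(s^m-s^{2m})\,ds+o(1)\Big)\le(1-\delta+o(1))A^2.$$

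Each summand is at most $CT^{2m}/N\le C/T$. Bernstein's inequality for weighted chi-squared variables yields $P(f\notin\mathcal B)\le\exp(-cT)$. We may restrict attention to estimators with values in the closed convex set $\mathcal B$, and $E\|f\|_2^4=O(1)$. By Cauchy–Schwarz, the event $f\notin\mathcal B$ contributes $o(\rho_N)$ to their average risk.

Hence $R(D)$ is at least (15), up to $o(\rho_N)$. Letting $\delta\to0$ and using (9), we get $\limsup\operatorname{eff}(D)\le a$. Fatou's lemma, as $\epsilon\to0$, proves Theorem 1(i). For an arbitrary design, the same argument with $\bar I=1$ and $F''_{\mathbf j}=0$ proves Proposition 1(i). □

**Proof of Theorem 1(ii).** Fix $\delta>0$ and $0<\epsilon<1/(6d)$. The assumption on the sparse grid gives $Q\ge\eta U$, by the calculation of its shape distribution in Section 3. By (3),

$$I^-_\epsilon(u)\ge\eta I_U(u+3\epsilon)\ge\eta3^{1-d},\qquad u\ge0,\ |u|\le3/2.\tag{16}$$

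Put $1/a=(1+\delta)^d\int d\Lambda/I^-_\epsilon$ and $T=T(a)$.

We now use the basis $\varphi_{\mathbf k}$, and let cell $\mathbf j$ consist of the indices with $\lfloor2^{j_i-1}\rfloor\le k_i<2^{j_i}$ for all $i$. Again $u(\mathbf k)=u^{\mathbf j}+o(1)$. Only $N^{o(1)}$ cells meet $\mathcal K(T)$, and they have $|u^{\mathbf j}|\le1+o(1)$. Call such a cell *low* if $2^{|\mathbf j|}<T_0^{1-\epsilon/2}$ and *high* otherwise. We estimate the two kinds differently.

*Low cells.* Here we cancel the aliasing between arrays by Smolyak's operator. With $J_{Z_{-1}}=0$, let

$$\mathcal A=\sum_{|\mathbf l|\le L}\bigotimes_i\big(J_{Z_{l_i}}-J_{Z_{l_i-1}}\big)=\sum_{L-d<|\mathbf l|\le L}(-1)^{L-|\mathbf l|}\binom{d-1}{L-|\mathbf l|}J_{G_{\mathbf l}}.\tag{17}$$

The second form results from collecting terms [Wasilkowski and Woźniakowski (1995)]. Put $\tilde\theta_{\mathbf k}=\langle\mathcal Ay,\varphi_{\mathbf k}\rangle$.

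By Lemma 3, the term indexed by $\mathbf l$ in the first sum has norm at most $C2^{-m|\mathbf l|}$ from $\otimes^dW$ to $L^2$, and the sum over all $\mathbf l$ is the identity. Since $2^L=N^{1+o(1)}$,

$$\sup_{f\in\mathcal B}\|\mathcal Af-f\|_2\le N^{-m+o(1)}=o(T^{-m}).$$

The second sum in (17) has $N^{o(1)}$ terms, each using $N^{1+o(1)}$ observations. By (8), $\operatorname{var}\tilde\theta_{\mathbf k}\le N^{-1+o(1)}$. The low cells contain at most $T_0^{1-\epsilon/2+o(1)}$ indices, so their total variance is $o(\rho_N)$.

*High cells.* Say that an array *resolves* cell $\mathbf j$ if $b\ge u^{\mathbf j}+\epsilon$, that is, if $n_i\ge2^{j_i}T_0^\epsilon$ for all $i$. Let $\tilde\theta_{\mathbf k}$ be the average of $\langle J_Gy,\varphi_{\mathbf k}\rangle$ over the resolving arrays, with weights proportional to $\#G$. By (12) and (16), these arrays contain at least $(1-o(1))NI^-_\epsilon(u(\mathbf k))$ observations. Different arrays are independent, so (8) gives, uniformly,

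$$\operatorname{var}\tilde\theta_{\mathbf k}\le(1+o(1))\frac{(1+\delta)^d\sigma^2}{NI^-_\epsilon(u(\mathbf k))}.$$

Together with Lemma 2, (16) and the bound for the low cells, this proves (11).

For the bias, let $P_{\mathbf j}=\bigotimes_iP_{j_i}$ be the $L^2$ projection on the span of the cell. For a resolving array, as operators from $W$ to $L^2$,

$$\|P_{j_i}\|\le C2^{-mj_i},\qquad\|P_{j_i}J_{X_i}-P_{j_i}\|\le Cn_i^{-m}\le C2^{-mj_i}T_0^{-m\epsilon}.$$

Expanding the tensor product, we obtain for a high cell

$$\sup_{f\in\mathcal B}\|P_{\mathbf j}(J_Gf-f)\|_2\le C2^{-m|\mathbf j|}T_0^{-m\epsilon}\le CT_0^{-m-m\epsilon/2}.$$

Averaging over arrays preserves this bound. Squaring and summing over the $N^{o(1)}$ cells gives $o(T^{-2m})$, so (10) holds.

Lemma 4 now gives $\liminf\operatorname{eff}(D)\ge a$. On each simplex carrying $\Lambda$, an entry $u_i$ is identically 0, is identically 1, or has a continuous distribution. The last assumption of the theorem therefore implies $I^-_\epsilon\to I_Q$ almost everywhere. By (16) and bounded convergence, $a\to e(Q)$ as $\epsilon,\delta\to0$. Part (i) supplies the reverse inequality. The estimators are linear, and they attain the limit if $\epsilon$ and $\delta$ tend to zero slowly enough. □

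**Proof of Proposition 1(ii) and (iii).** The Koksma–Hlawka inequality bounds the error of an equally weighted quadrature rule by the star discrepancy times the Hardy–Krause variation [Niederreiter (1992)]. Let $\partial_B$ differentiate once in each variable of $B\subset\{1,\dots,d\}$. The variation of $g^2$ is at most $C\sum_B\|\partial_B(g^2)\|_1\le C\sum_B\|\partial_Bg\|_2^2$. Tensorizing (6), we find for the designs in (ii) and $g\in H$ that

$$\big|\|g\|_D^2-\|g\|_2^2\big|\le N^{-1+o(1)}\sum w_{\mathbf k}^2\langle g,\varphi_{\mathbf k}\rangle^2.\tag{18}$$

Let $T_1=N^{2/5}$, so that $T(1)=o(T_1)$, and fit the $\varphi_{\mathbf k}$, $\mathbf k\in\mathcal K(T_1)$, by least squares. By (18), their empirical Gram matrix differs from the identity by $o(1)$ in operator norm. The fitted coefficients thus have variances $(1+o(1))\sigma^2/N$. The omitted part $h$ of $f$ satisfies

$$\|h\|_D^2\le A^2\big(T_1^{-2m}+N^{-1+o(1)}T_1^{2-2m}\big)=O(T_1^{-2m}),$$

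and the sum of the squared biases has at most this order. Lemmas 2 and 4 with $a=1$ prove (ii).

For the first part of (iii), take $\tilde\theta_{\mathbf k}=\langle J_Gy,\varphi_{\mathbf k}\rangle$, where $G$ is the whole design, and $a=(1+\delta)^{-d}$. Here $\|J_Gf-f\|_2\le Cn^{-m}$ and $n\ge T_0$, while $T(a)=o(T_0)$ because $r\ge2$. Apply (8) and Lemmas 2 and 4, and let $\delta\to0$.

For the second part, choose $i\in S\in\mathcal S$. For small $c$, the two functions

$$\pm cn^{-m}\sin(2\pi nx_i)\prod_{j\in S\setminus\{i\}}\sin(2\pi x_j)$$

belong to $\mathcal B$ and vanish on the design. Hence $R(D)\ge c'n^{-2m}$. □

**Proof of (4).** Constants now depend only on $m$, and $d>q$. For $0<x<1/q$, put

$$t=\frac1{1-qx},\qquad\lambda=xt,\qquad\alpha=\frac{t+\lambda}2,\qquad\beta=\frac{t-\lambda}2,\qquad\tau=\frac1t\log\Big(1+\frac1x\Big).$$

Then $t=1+q\lambda$ and $\exp(-t\tau)=\lambda/(2\alpha)$. Direct calculation gives

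$$\Psi(x)=\lambda\tau+\log\frac\alpha{2\beta^2},\qquad\Psi'(x)=t\Big(\tau+\frac1\beta-q\Big),\tag{19}$$

$$\int_0^\infty\exp\{\alpha(z-\tau)_+-tz\}\,dz=\frac1{2\beta},\tag{20}$$

$$\int_0^s\exp\{2\alpha(z-\tau)_+-tz\}\,dz\le\frac{\exp\{\lambda(s-\tau)\}}{2\alpha},\qquad s\ge0.\tag{21}$$

In (21) equality holds for $s\ge\tau$. On $(0,\tau]$ the logarithm of the left side is concave, and the logarithm of the right side is its tangent at $\tau$.

Let $\xi$ be a vector of $d$ independent standard exponential variables, so that $\xi/|\xi|$ has distribution $\Lambda$. For a vector $z$, write $\Pi(z)=\sum_i(z_i-\tau)_+$.

*Upper bound for $e^*$.* We use the Cauchy–Schwarz duality familiar from $A$-optimal design. Let $x$ maximize $\Psi$, so that $\tau+1/\beta=q$ by (19). Let $p$ be the probability density proportional to the integrand in (20). It gives mass $\lambda/\alpha$ to $(\tau,\infty)$, with conditional mean $\tau+1/\beta$. Since $\int zp'(z)\,dz=-1$, its mean $\mu$ satisfies

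$$t\mu=1+\lambda(\tau+1/\beta)=t.$$

Thus $\mu=1$. Let $\Omega=\{z\ge0:d-\sqrt d\le|z|\le d\}$. By the central limit theorem,

$$\int_\Omega\exp\{\alpha\Pi(z)-t|z|\}\,dz\ge c(2\beta)^{-d}.\tag{22}$$

For any $Q$ on $\Sigma$, Fubini's theorem and (21) give

$$\int_{z\ge0}I_Q(z/d)\exp\{2\alpha\Pi(z)-t|z|\}\,dz\le(2\alpha)^{-d}\exp\{\lambda d(q-\tau)\}.\tag{23}$$

On $\Omega$ we have $I_Q(z/|z|)\le I_Q(z/d)$. Since $t-1=q\lambda$, it follows that

$$\frac1{e(Q)}=E\,\frac1{I_Q(\xi/|\xi|)}\ge\exp\{q\lambda(d-\sqrt d)\}\int_\Omega\frac{\exp(-t|z|)}{I_Q(z/d)}\,dz.$$

By Cauchy–Schwarz, the last integral is at least the square of the integral in (22) divided by the integral in (23). Using (19), we conclude that $\log\{1/e(Q)\}\ge\kappa_md-C\sqrt d$ for every $Q$.

*Lower bound for $e^*$.* For $0\le s<q$, let $U_s$ be uniform on $\{b:|b|=q,\ b_i\ge s/d\text{ for all }i\}$. Writing $z=du$, we have

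$$I_{U_s}(u)=\Big(\frac{qd-\sum_i\max(z_i,s)}{d(q-s)}\Big)_+^{d-1}.$$

Let $Q$ be the average of the $qd$ distributions $U_s$ with $s\in\{0,1/d,\dots,q-1/d\}$.

Given $u\ge0$ with $|u|=1$, let $Y_l$ be the sum of the $l$ largest entries of $z$. Let $l=l(u)$ be the least positive integer with $Y_l\le ql-1$. Since $Y_l\le d$, we have $l\le\lceil(d+1)/q\rceil<d$. The $l$th largest entry of $z$ is less than $q$. Round it down to a multiple $s$ of $1/d$. Then

$$\sum_i\max(z_i,s)\le Y_l+(d-l)(s+1/d)\le ql+(d-l)s.$$

Hence $I_Q(u)\ge(qd)^{-1}(1-l/d)^{d-1}$, and

$$\frac1{e(Q)}\le qd\sum_l\Lambda\{l(u)=l\}\,(1-l/d)^{-d}.\tag{24}$$

The term $l=1$ is bounded. Consider a nonzero term with $l\ge2$, and put $y=(l-1-1/q)/d$. On the event $l(u)=l$, minimality gives $Y_l\ge Y_{l-1}>qyd$. In particular, $2/(3d)\le y<1/q$. Choose $x=y/(2-y)$. Then $\lambda=\alpha y$ and $1-y=\beta/\alpha$.

The sum of the $l$ largest entries of $\xi$ is at most $l\tau+\Pi(\xi)$. Markov's inequality and (20) therefore give

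$$\Lambda\{l(u)=l\}\le E\exp\{\alpha(l\tau+\Pi(\xi)-qy|\xi|)\}=\exp(\alpha l\tau)\,(2\beta)^{-d}.$$

Now $l\le yd+2$ and $\alpha\tau\le\log(2/y)\le\log3d$, so $\exp(\alpha l\tau)\le9d^2\exp(d\lambda\tau)$. Also $(1-l/d)^{-d}\le C(1-y)^{-d}=C(\alpha/\beta)^d$. By (19), the term is at most $Cd^2\exp\{d\Psi(x)\}\le Cd^2\exp(\kappa_md)$.

Thus (24) yields $1/e(Q)\le Cd^4\exp(\kappa_md)$. Together with the upper bound, this proves (4). □
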